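# Warm-Started Sobolev Descent: Global Convergence in Time Average on the Torus without Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev descent moves particles along the gradient of a critic, and serves as a model of GAN training. Its convergence theory solves for a Tikhonov-regularized critic at every step and imposes conditions along the trajectory. We analyze the single-loop version, in which a kernel critic is carried over from step to step and follows plain gradient ascent, with no weight decay and no noise. We work on the flat torus, with a smooth positive target and a translation invariant kernel of decaying spectrum, such as a Gaussian of any bandwidth.

Suppose that the gradient of the critic is penalized on the data, with any positive weight, and that the learning rate of the particles decays like a small power of time. We prove that the time-averaged Wasserstein error then tends to zero, from every source of finite relative entropy and every initial critic. For small constant learning rates we bound the residual error. For a random initialization we also bound the error of the discrete algorithm with finitely many features, particles and samples. If the penalty is placed only on the particles, convergence can fail.

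## 1 Introduction

We consider the transport of a source distribution $q_0$ to a target $p$ by particles that follow the gradient of a critic. Mroueh, Sercu and Raj [1] proposed this process, Sobolev descent, as a proxy for GAN training.

They gave two versions. The kernel version recomputes a Tikhonov-regularized critic exactly at each step, and is the subject of their theory and of later work [2]. The neural version behaves like a GAN: the critic has no Tikhonov term, keeps its previous parameters, and takes a few gradient steps between two moves of the particles. They suggested that stopping early replaces the missing regularization.

We ask whether this second scheme converges when its features are fixed. It is not a perturbation of the first. Without weight decay, a smooth kernel critic learns high frequencies arbitrarily slowly. However slowly the particles move, infinitely many modes of the critic lag behind them and oscillate (Remark 1). The local theory of gradient penalties [3, 4] and the usual two time-scale argument [5] do not cover this situation.

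The answer depends on where the penalty is placed. For smooth positive targets on the torus, and the kernels of Section 2, we prove the following.

1. With a penalty of any weight on the data and a slowly decaying particle rate, the descent converges in time average from every source of finite relative entropy (Theorem 1). Nothing is assumed about the trajectory.
2. At a small constant rate, the time-averaged error has an explicit residual. The residual does not depend on the source and, for kernels with full spectrum, vanishes with the rate (Theorem 2).
3. A similar bound holds for the randomly initialized discrete algorithm with one critic step per particle step, for any number of iterations. With Matérn features its cost is polynomial in the inverse accuracy, in fixed dimension (Theorem 3).
4. With the penalty only on the particles, as in [1], there are a kernel and a target in the same class for which smooth sources stay trapped (Proposition 2).

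The proof does not try to show that the critic is nearly optimal. It shows that the lagging modes can create only a little relative entropy. The reason is that the particle distribution is a *nonnegative* measure, so its space-time spectrum cannot be much larger on any box than on the box centered at the origin.

Section 2 defines the critic, and Section 3 the descent and its convergence. Section 4 discusses earlier work and Section 5 the algorithm. All proofs are in the appendix.

## 2 Kernel Sobolev Critic

**RKHS and Assumptions.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure, and write $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu$. Let
$$k(x,y)=\sum_{\xi\in\mathbb Z^d\setminus\{0\}}\kappa_\xi e^{i\xi\cdot(x-y)},\qquad \kappa_\xi=\kappa_{-\xi}\ge0,\qquad a_\xi=|\xi|^2\kappa_\xi .$$
The constant mode is omitted, since it moves no particle. The RKHS $\mathcal H$ has norm $\|f\|^2=\sum|\hat f(\xi)|^2/\kappa_\xi$, with $\hat f(\xi)=0$ where $\kappa_\xi=0$. We assume throughout:

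- **(K)** For some $\Lambda\ge1$, we have $\sum|\xi|^4\kappa_\xi\le\Lambda$, and $a_\xi\le\Lambda a_{\xi'}$ whenever $|\xi|\ge|\xi'|>0$.
- **(P)** The target $p$ has a smooth, strictly positive density.

Assumption (K) holds for periodized Gaussian kernels of any bandwidth, and for Matérn kernels $\kappa_\xi=(1+|\xi|^2)^{-s}$ with $s>2+d/2$. Truncating the spectrum to a ball preserves (K) with the same $\Lambda$. We put
$$a(R)=\min_{0<|\xi|\le R}a_\xi .$$

**Embeddings.** As in [1], a measure $\nu$ has a mean embedding $\mu(\nu)\in\mathcal H$ and a derivative Gramian $D_\nu$, defined by
$$\langle f,\mu(\nu)\rangle=\int f\,d\nu,\qquad \langle f,D_\nu g\rangle=\int\nabla f\cdot\nabla g\,d\nu .$$
We write $\|\cdot\|_p$ for the norm of $L^2(p)$ and $W_1$ for the Wasserstein distance. The Langevin generator of the target is
$$\mathcal L=\Delta+b\cdot\nabla,\qquad b=\nabla\log p .$$
It appears only in the analysis.

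**Critic Objective.** Given the current distribution $q$ and weights $\alpha,\gamma\ge0$, the critic ascends
$$\int f\,d(p-q)-\frac\alpha2\int|\nabla f|^2dp-\frac\gamma2\int|\nabla f|^2dq .\tag{1}$$
The two penalties are called $R_1$ and $R_2$ in [3]. Sobolev GAN [6] measures the gradient under $(p+q)/2$, which corresponds to $\alpha=\gamma$. The descent of [1] corresponds to $\alpha=0$. There is no term in $\|f\|^2$.

## 3 Warm-Started Sobolev Descent

**Definition 1.** Let $\tau_t=\tau_0(1+t)^{-\rho}$, with $\tau_0>0$ and $0\le\rho<1$, be the learning rate of the particles. Warm-started Sobolev descent from $(q_0,f_0)$ is the system
$$\dot X_t=\tau_t\nabla f_t(X_t),\qquad \dot f_t=\delta_t-(\alpha D_p+\gamma D_{q_t})f_t,\tag{2}$$
where $X_0=\mathrm{id}$, $q_t=(X_t)_\#q_0$ and $\delta_t=\mu(p)-\mu(q_t)$.

The second equation is gradient ascent on (1) in $\mathcal H$. If $\alpha>0$, the substitution $(k,f,\gamma,\tau)\to(\alpha k,\alpha f,\gamma/\alpha,\tau/\alpha)$ reduces (2) to $\alpha=1$. We state quantitative results in that normalization. **The positive constants $c,C,R_0$ depend only on $d,p,\Lambda,\gamma$.**

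**Lemma 1.** *System (2) has a unique global solution, and $\|f_t\|\le\|f_0\|+Ct$. With $\beta_t=\gamma/\tau_t$,*
$$\dot\delta_t=-\tau_tD_{q_t}f_t,\qquad \dot f_t+\alpha D_pf_t=\delta_t+\beta_t\dot\delta_t .\tag{3}$$
*If $\mathrm{KL}(q_0|p)<\infty$, then*
$$\frac d{dt}\mathrm{KL}(q_t|p)=-\tau_t\int\mathcal Lf_t\,dq_t .\tag{4}$$

By (3), the critic is a linear function of the history of $q_t$. The penalty on the particles acts as an extrapolation of $\delta_t$ in time.

**Remark 1 (Warm starts give inertia).** Linearize (2) at a uniform target, with constant $\tau$. The mode $\xi$ satisfies
$$\ddot y+(\alpha+\gamma)a_\xi\dot y+\tau a_\xi y=0 .$$
It oscillates when $0<(\alpha+\gamma)^2a_\xi<4\tau$. For a kernel with full spectrum this holds for all but finitely many $\xi$, whatever $\tau>0$. With an exact Tikhonov critic, each linearized mode decays monotonically.

### 3.1 Convergence of Warm-Started Sobolev Descent

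**Theorem 1 (Global convergence in time average).** *Assume (K), (P), and $\kappa_\xi>0$ for all $\xi\neq0$. Let $\alpha>0$, $\gamma\ge0$ and $\tau_0>0$ be arbitrary. Let $0<\rho<2/(d+4)$; if $\gamma=0$, any $0<\rho<1$ is allowed. Then for every $q_0$ with $\mathrm{KL}(q_0|p)<\infty$ and every $f_0\in\mathcal H$,*
$$\lim_{T\to\infty}\frac1T\int_0^TW_1^2(q_t,p)\,dt=0 .$$

In particular $q_t\to p$ weakly outside a set of times of density zero, and the averaged distribution $T^{-1}\int_0^Tq_t\,dt$ converges to $p$. The source may be discontinuous, unbounded, or supported on a small set. Some condition on it is necessary, because a point mass stays a point mass.

For constant rates, define the admissible rate at resolution $R$:
$$\bar\tau(R)=\begin{cases}a(2R)/R,&\gamma>0,\\ a(2R)^4/R^6,&\gamma=0.\end{cases}$$

**Theorem 2 (Constant learning rates).** *Assume (K) and (P). Let $\alpha=1$, $R\ge R_0$ and $\tau_t\equiv\tau\in(0,\bar\tau(R)]$. If $\mathrm{KL}(q_0|p)<\infty$ and $f_0=0$, then for all $T\ge1$,*
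$$\frac1T\int_0^TW_1^2(q_t,p)\,dt\le C\left(\frac{\log R}R+\frac{\mathrm{KL}(q_0|p)}{\tau T}+\frac R{\tau^2T^{4/(d+4)}}\right).$$
*For any $f_0\in\mathcal H$, the upper limit of the left side as $T\to\infty$ is at most $C\log R/R$.*

**Remark 2.** The source affects only the waiting time. For $\gamma>0$ and small $\tau$, the residual is $O(\tau^{1/(2s-1)}\log(1/\tau))$ for the Matérn kernel. For a Gaussian kernel it is $O(\log\log(1/\tau)/\sqrt{\log(1/\tau)})$. We do not claim that these rates are sharp.

### 3.2 A Lagging Critic Creates Little Entropy

Relative entropy cannot fall below zero. By (4), it therefore suffices to show that $\int\mathcal Lf\,dq$ is positive on average while $q$ is far from $p$.

Take *any* weakly continuous path $(q_t)$ of probability measures. Define the response $u$ of a critic penalized only on the data, and its residual $w$, by
$$\dot u+D_pu=\delta,\quad u_0=0,\qquad w_t=p-q_t+p\,\mathcal Lu_t,\qquad S_t=\sum_{|\xi|\le2R}|\hat w_t(\xi)|^2 .\tag{5}$$
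An ideal critic has $w=0$, and then $\int\mathcal Lu\,dq=\|\mathcal Lu\|_p^2=\chi^2(q|p)$. The next statement says that only the low frequencies of the residual matter.

**Proposition 1 (Entropy inequality).** *Assume (K) and (P), and let $R\ge R_0$. For $\epsilon>0$ put $\mathsf A[g]=2\epsilon\int_0^\infty e^{-2\epsilon t}g(t)\,dt$. Every weakly continuous path satisfies*
$$\mathsf A\Big[\int\mathcal Lu\,dq\Big]\ge\frac12\mathsf A\big[\|\mathcal Lu\|_p^2\big]-C\,\mathsf A[S]-C\frac{\log R}R .\tag{6}$$

At spatial frequencies up to $K$, the critic can follow temporal frequencies up to about $a(K)$. On that space-time box it controls the spectrum of $q$. Positivity of $q$ transfers the control to every translate of the box, including those where the critic is far too slow.

### 3.3 The Penalty on the Data Cannot Be Dropped

The local theory [3] gives the same conclusion for the two penalties. Globally they differ.

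**Proposition 2 (Traps for $\alpha=0$).** *In dimension one there are a kernel satisfying (K) with all $\kappa_\xi>0$, a target satisfying (P), and $c_*>0$ with the following property. For $\alpha=0$ and all $\gamma\ge0$, $\tau_0>0$ and $0\le\rho<1$, some smooth source, with $f_0=0$, satisfies $W_1(q_t,p)\ge c_*$ for all $t$.*

For $\rho$ in the range of Theorem 1, an arbitrarily small $\alpha>0$ removes these traps.

## 4 Relation to Previous Work

**Exact critics.** The convergence argument in [1] assumes that $\delta$ never lies in the null space of $D_q$ unless it vanishes. This fails at the trap of Proposition 2. Tian, Sriperumbudur, Gretton and Chen [2] prove exponential decay of the MMD for the regularized kernel descent, up to a residual that they control by a source condition along the trajectory. The guarantees for MMD flow [7] and regularized MMD GAN [8] are also conditional. Chizat, Colombo, Colombo and Fernández-Real [9] prove global convergence of MMD flow on the torus for the Coulomb kernel, and local convergence for smoother Riesz kernels. In all these works the critic is solved exactly.

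**Simultaneous training.** The results of [3, 4, 10] on gradient penalties are local and finite dimensional. The two time-scale analysis of [5] assumes stable attractors. Global results for mean-field descent-ascent, such as [11], use entropic regularization of both players. Global Lyapunov functions have been used for Gaussian data with quadratic critics [12]. We know of no earlier global result for a smooth kernel critic trained by plain gradient ascent, without weight decay or noise, on a general smooth positive target.

**Borrowed ideas.** For a uniform target, the cancellation in identity (9) below is the one behind the invariant measure of self-repelling diffusions [13]. Lemma 3 is a version of Wiener's inequality for positive definite functions [14]. Combining quadratic inequalities for a nonlinear system coupled to a linear one is the method of integral quadratic constraints [15], and [16] applies control theory to GANs. Tracking the entropy of the joint law of all particles follows the analysis of Stein descent in [17].

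## 5 Algorithm

We use finitely many Fourier features, so that $\mathcal H\cong\mathbb R^m$.

**Algorithm 1 (Empirical warm-started Sobolev descent).** Draw independently $N$ samples from $p$, with empirical measure $p_N$; particles $x_0^1,\dots,x_0^M$ from $q_0$; and $f_0$ uniformly from the unit ball of $\mathcal H$. Let $\nu_j$ be the empirical measure of the particles at step $j$. Repeat
$$f_{j+1}=f_j+\eta\big[\mu(p_N)-\mu(\nu_j)-(D_{p_N}+\gamma D_{\nu_j})f_j\big],$$
$$x^i_{j+1}=x^i_j+\eta\tau\nabla f_{j+1}(x^i_j),\qquad i=1,\dots,M .$$

**Theorem 3 (Finite particles, samples and steps).** *Assume (K) and (P). Let $\gamma\ge 0$ and $R\ge R_0$, and suppose that $\kappa_\xi>0$ exactly for $0<|\xi|\le2R$. Let $\mathrm{KL}(q_0|p)<\infty$ and*
$$0<\tau\le\bar\tau(R),\qquad 0<\eta\le\tau^4,\qquad M\ge\tau^{-2},\qquad N\ge\tau^{-9}.$$
*Then for every $J\ge1$,*
$$\frac1J\sum_{j<J}\mathbb E\,W_1^2(\nu_j,p)\le C\left(\frac{\log R}R+\frac{\mathrm{KL}(q_0|p)+R\tau^{-2}}{\tau\eta J}\right).$$

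The conditions on $M$, $N$ and $\eta$ involve neither $J$ nor the source. For a truncated Matérn kernel and $\tau=\bar\tau(R)$, the number $1/\tau$ is polynomial in $R$. So for a fixed target in fixed dimension, a uniformly chosen iterate reaches any accuracy, in expectation, at a cost polynomial in the inverse accuracy and in $\mathrm{KL}(q_0|p)$.

## 6 Conclusion

For smooth positive targets on the torus, a warm-started kernel critic needs no Tikhonov term to bring the particles to the target in time average. A gradient penalty on the data and a slowly decaying particle rate suffice, although the critic keeps lagging at high frequencies.

Our model has fixed features, fixed penalty weights, and particles in place of a generator network. We do not prove convergence of the last iterate, or that the residual vanishes at a constant rate. Singular targets are not covered.

---

# Supplementary Material

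Throughout, $p_*=\min p$, and $R_0$ is increased a finite number of times.

## A Background and Proof of Lemma 1

By (K) and Cauchy–Schwarz, $\sum|\xi|^2|\hat f(\xi)|\le\sqrt\Lambda\,\|f\|$. The maps $x\mapsto k(x,\cdot)$ and $x\mapsto\partial_{x_i}k(x,\cdot)$ are bounded and Lipschitz into $\mathcal H$. For every probability measure $q$,
$$\|f\|_{C^2}\le C\|f\|,\qquad\|\mu(p)-\mu(q)\|^2\le4\Lambda,\qquad\|D_q\|\le\operatorname{tr}D_q=\sum a_\xi\le\Lambda .\tag{7}$$
Integration by parts gives
$$\int\mathcal Lf\,dp=0,\qquad D_pf=-\mu(p\mathcal Lf),\qquad\|\Delta f\|_{L^2}\le C\|\mathcal Lf\|_p .\tag{8}$$
For the last bound, Poincaré's inequality gives $\|\nabla f\|_p^2=-\int f\mathcal Lf\,dp\le C\|\nabla f\|_p\|\mathcal Lf\|_p$, and $\Delta f=\mathcal Lf-b\cdot\nabla f$.

*Proof of Lemma 1.* System (2) is a locally Lipschitz ODE for $(X-\mathrm{id},f)$ in $C(\mathbb T^d;\mathbb R^d)\times\mathcal H$. The Gramians are nonnegative, so $\frac d{dt}\|f\|\le\|\delta\|\le2\sqrt\Lambda$, and the solution is global.

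For $g\in\mathcal H$ we have $\frac d{dt}\int g\,dq_t=\tau_t\langle g,D_{q_t}f_t\rangle$, which gives (3).

The map $X_t$ is a $C^1$ diffeomorphism. By Liouville's formula, $q_0$-almost everywhere,
$$\log\frac{q_t}p(X_t)=\log\frac{q_0}p-\int_0^t\tau_s\mathcal Lf_s(X_s)\,ds .$$
Integrating against $q_0$ gives (4). ∎

**Lemma 2 (Forgetting).** *For every $g\in\mathcal H$, $e^{-tD_p}g\to0$ as $t\to\infty$. For every probability measure $q$,*
$$\|e^{-tD_p}(\mu(p)-\mu(q))\|\le C(1+t)^{-2/(d+4)}.$$

*Proof.* The operator $D_p$ is nonnegative and injective, so the spectral theorem gives the first claim. It also shows that $g_t=e^{-tD_p}g$ satisfies $\|g_t\|\le\|g\|$ and $\|\nabla g_t\|_p^2\le\|g\|^2/t$.

Split the Fourier series of $g_t$ at $|\xi|=K\ge1$. This gives
$$\|g_t\|_\infty\le C(K^{d/2}t^{-1/2}+K^{-2})\|g\| .$$
For $t\ge1$, take $K=t^{1/(d+4)}$ and use $\langle e^{-tD_p}(\mu(p)-\mu(q)),g\rangle\le2\|g_t\|_\infty$. For $t\le1$, use (7). ∎

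## B Proof of the Entropy Inequality

**Lemma 3 (Positivity).** *Let $\sigma$ be a finite nonnegative measure on $\mathbb T^d\times\mathbb R$. For $K\ge0$, $r>0$ and $(l,\omega_0)\in\mathbb Z^d\times\mathbb R$, put*
$$Q=\{|\xi|\le K,\ |\omega|\le r\},\qquad Q'=\{|\xi-l|\le2K,\ |\omega-\omega_0|\le r\}.$$
*Then $\int_{Q'}|\hat\sigma|^2\le C_d\int_Q|\hat\sigma|^2$, for Haar measure on $\mathbb Z^d\times\mathbb R$. The same holds on $\mathbb T^d$, with the variable $\omega$ omitted.*

*Proof.* Let $U=\{|\xi|\le K/2,\ |\omega|\le r/2\}$ and $\Psi=|U|^{-1}1_U*1_U$. Then $0\le\Psi\le1_Q$, $\int\Psi=|U|$ and $\hat\Psi\ge0$. For any shift $y$,
$$\int\Psi(\cdot-y)|\hat\sigma|^2=\iint e^{-iy\cdot(x-x')}\hat\Psi(x-x')\,d\sigma(x)\,d\sigma(x')\le\int\Psi|\hat\sigma|^2\le\int_Q|\hat\sigma|^2 .$$
Integrating over $y\in Q'+Q$ gives $|U|\int_{Q'}|\hat\sigma|^2\le|Q'+Q|\int_Q|\hat\sigma|^2$. Finally, $|Q'+Q|\le C_d|U|$. ∎

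*Proof of Proposition 1.* Let $\|g\|_+^2=\sum|\xi|^2|\hat g(\xi)|^2/\kappa_\xi$. By (5) and (8),
$$\dot u=\mu(w),\qquad\text{that is,}\qquad \partial_t\hat u(\xi)=\kappa_\xi\hat w(\xi),\qquad\text{and}\qquad\hat w(0)=0 .$$
We have $\|u_t\|\le Ct$, hence $\|w_t\|_{TV}\le C(1+t)$ and $\|\dot u_t\|_+\le C(1+t)$. All averages below are therefore finite.

Substitute $q=p+p\mathcal Lu-w$. For $g=u$ or $g=\dot u$ this gives
$$\int\mathcal Lg\,dq=\int\mathcal Lg\,\mathcal Lu\,dp+\langle g,\dot u\rangle_+-\int b\cdot\nabla g\,dw .\tag{9}$$
Taking $g=u$ and averaging,
$$\mathsf A\Big[\int\mathcal Lu\,dq\Big]=E-\mathsf A\Big[\int b\cdot\nabla u\,dw\Big],\qquad E:=\mathsf A\big[\|\mathcal Lu\|_p^2+\epsilon\|u\|_+^2\big].\tag{10}$$

**Step 1: space-time transform.** Put $z=\epsilon+i\omega$ and $\tilde u(\xi,\omega)=\int_0^\infty e^{-zt}\hat u_t(\xi)\,dt$. Define $\tilde w$ and $\tilde q$ in the same way. Integrals over $\mathbb Z^d\times\mathbb R$ are taken against counting measure times $(\epsilon/\pi)\,d\omega$, so that Plancherel's identity turns them into $\mathsf A$-averages. Then
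$$z\tilde u=\kappa_\xi\tilde w,\qquad\int_{a_\xi>0}\Big(1+\frac\epsilon{a_\xi}\Big)|\xi|^4|\tilde u|^2\le CE,\tag{11}$$
$$\Big|\mathsf A\Big[\int b\cdot\nabla u\,dw\Big]\Big|\le\sum_l|\hat b(l)|\int|\xi|\,|\tilde u(\xi,\omega)|\,|\tilde w(\xi+l,\omega)| .\tag{12}$$

Since $w+q=p+p\mathcal Lu$, we have $\int|\tilde w+\tilde q|^2\le C(1+E)$. The function $\tilde q$ is the Fourier transform of the nonnegative measure $1_{t\ge0}\,e^{-\epsilon t}q_t(dx)\,dt$. For boxes as in Lemma 3 it follows that
$$\int_{Q'}|\tilde w|^2\le C\Big(1+E+\int_Q|\tilde w|^2\Big).\tag{13}$$
Since $|\hat q_t(\xi)|\le1$, we also have, for $K\ge1$ and every $l$,
$$\int_{|\xi-l|\le2K}|\tilde w|^2\le C(K^d+E).\tag{14}$$

**Step 2: frequencies $|\xi|\le R$.** We apply Cauchy–Schwarz to this part of (12). The terms with $|l|\le R$ contribute at most
$$C\sqrt{E\,\mathsf A[S]}\le E/4+C\,\mathsf A[S].$$
Since $b$ is smooth, $\sum_{|l|>R}|\hat b(l)|\le CR^{-d-1}$. By (14), the remaining terms contribute at most $C(1+E)/R$.

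**Step 3: a shell $K<|\xi|\le2K$, with $K\ge R$.** Let $n=a(K)$. If $n=0$, then $\tilde u$ vanishes on the shell by (K). Otherwise put
$$r=n+\epsilon,\qquad\psi(\omega)=\frac n{n+|z|}.$$
On the shell, $|z||\xi|^2|\tilde u|=a_\xi|\tilde w|\le\Lambda n|\tilde w|$. Adding $n|\xi|^2|\tilde u|$ to both sides gives
$$|\xi||\tilde u|\le\frac\psi K\big(|\xi|^2|\tilde u|+\Lambda|\tilde w|\big).$$
The shell therefore contributes at most $C(E+Y)/K$ to (12), where
$$Y=\sup_l\int_{|\xi-l|\le2K}\psi\,|\tilde w|^2 .$$

Consider the central box $Q=\{|\xi|\le K,\ |\omega|\le r\}$. There $|z|\le2r$, and $a_\xi\ge n$ for $\xi\ne0$. Hence
$$\frac nr|\tilde w|^2=\frac nr\,\frac{|z|^2}{a_\xi^2}\,|\xi|^4|\tilde u|^2\le\frac{4n(n+\epsilon)}{a_\xi^2}|\xi|^4|\tilde u|^2\le4\Big(1+\frac\epsilon{a_\xi}\Big)|\xi|^4|\tilde u|^2 .$$
By (11), $\frac nr\int_Q|\tilde w|^2\le CE$.

For $j\in\mathbb Z$ let $Q_j=\{|\xi-l|\le2K,\ |\omega-2jr|\le r\}$. On $Q_j$ we have $n+|z|\ge(r+|\omega|)/2\ge r(1+|j|)/2$. Thus
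$$\psi\le\frac{2n}{r(1+|j|)}\le\frac2{1+|j|}\qquad\text{on }Q_j .$$
By (13), $\int_{Q_j}\psi|\tilde w|^2\le C(1+E)/(1+|j|)$. We use this for $|j|\le K^d$. By (14), the boxes with $|j|>K^d$ contribute at most $CK^{-d}(K^d+E)$ in total. Therefore
$$Y\le C(1+E)\log K .$$

**Step 4: summation.** Sum Step 3 over $K=2^iR$, $i\ge0$, and add Step 2. The right side of (12) is at most
$$\frac E4+C\,\mathsf A[S]+C\frac{\log R}R(1+E).$$
For $R\ge R_0$, inserting this in (10) proves (6). ∎

## C From the Entropy Inequality to the Descent

The next statement controls the low frequencies of the residual and handles the penalty on the particles. It allows errors in both equations of (2), so that it also applies to Algorithm 1.

**Proposition 3.** *Let $\alpha=1$ and $R\ge R_0$. Let $\tau_t=\tau_0(1+t/t_*)^{-\rho}$, with $t_*>0$, $0\le\rho<1$ and $0<\tau_0\le\bar\tau(R)$. Suppose that $\beta_t=\gamma/\tau_t$ satisfies $\dot\beta\le2$.*

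*Let $(q_t)$ be a weakly continuous path with $\delta_t$ locally Lipschitz, and let $(f_t)$ be continuous in $\mathcal H$. Assume that $\|\dot\delta_t\|$ and $\|f_t\|$ grow at most polynomially. With $u$ as in (5), define*
$$h=f-u-\beta\dot u,\qquad v=\dot\delta/\tau_t+D_{q_t}f .$$
*For $T>0$, let $Z=\int_0^\infty\tau_te^{-t/T}dt$ and $\mathsf A[g]=Z^{-1}\int_0^\infty\tau_te^{-t/T}g(t)\,dt$. Then*
$$c\,\mathsf A[W_1^2(q,p)]\le\mathsf A\Big[\int\mathcal Lf\,dq\Big]+C\frac{\log R}R+\frac{CR}{\tau_0Z}+CR\,\mathsf A\big[\|h\|^2+\|v\|^2+\|f\|\|v\|\big].\tag{15}$$

*Proof.* For $\rho>0$ we have $(1+x)^{-\rho}=\Gamma(\rho)^{-1}\int_0^\infty s^{\rho-1}e^{-s(1+x)}ds$. So in all cases $\mathsf A$ is a probability mixture of the exponential averages of Proposition 1, and (6) holds for $\mathsf A$.

For any such mixture, $\mathsf A[\dot g]\ge0$ if $g\ge0$ and $g(0)=0$. If also $\dot g(0)=0$, then $\mathsf A[\ddot g]\ge0$. Both facts also hold for $g\mapsto\mathsf A[\beta g]=\gamma Z^{-1}\int_0^\infty e^{-t/T}g\,dt$.

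From $\dot\delta=\ddot u+D_p\dot u$ we get
$$\langle u,\dot\delta\rangle=\tfrac12\tfrac{d^2}{dt^2}\|u\|^2+\tfrac12\tfrac d{dt}\|\nabla u\|_p^2-\|\dot u\|^2,\qquad\langle\dot u,\dot\delta\rangle=\tfrac12\tfrac d{dt}\|\dot u\|^2+\|\nabla\dot u\|_p^2 .\tag{16}$$
Put
$$\Pi=\langle u+\beta\dot u,\dot\delta\rangle+\frac{\|\dot\delta\|^2}{4\Lambda\tau_t},\qquad\theta_t=\begin{cases}R\beta_t,&\gamma>0,\\ (\log R)/R,&\gamma=0.\end{cases}$$
We claim that
$$\mathsf A\Big[\beta\int\mathcal L\dot u\,dq+\theta\Pi\Big]\ge c(\log R)\,\mathsf A[S]-C\frac{\log R}R\big(1+\mathsf A[\|\mathcal Lu\|_p^2]\big)-\frac{CR}{\tau_0Z}.\tag{17}$$

**Case $\gamma=0$.** Average the identity $\langle\dot u,\delta\rangle=\|\dot u\|^2+\frac12\frac d{dt}\|\nabla u\|_p^2$. With (7) and Cauchy–Schwarz, this gives $\mathsf A[\|\dot u\|^2]\le4\Lambda$. The first identity in (16) then yields
$$\mathsf A\Big[\|\dot u\|^2+\frac{\|\dot\delta\|^2}{4\Lambda\tau_0}\Big]\le\mathsf A[\Pi]+8\Lambda .$$
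The second identity in (16), $\dot u_0=\delta_0$ and Young's inequality give
$$\mathsf A[\|\nabla\dot u\|_p^2]\le\sqrt{\Lambda\tau_0}\,\big(\mathsf A[\Pi]+8\Lambda\big)+2\Lambda\tau_0/Z .$$
On the other hand, since $\tau_0\le\bar\tau(R)$,
$$\|\nabla\dot u\|_p^2\ge p_*\sum\frac{a_\xi^2}{|\xi|^2}|\hat w(\xi)|^2\ge\frac{p_*\,a(2R)^2}{4R^2}S\ge\frac{p_*}4R\sqrt{\tau_0}\,S .$$
Hence $\mathsf A[\Pi]\ge cR\,\mathsf A[S]-C-C\sqrt{\tau_0}/Z$. As $\tau_0\le C$, this implies (17).

**Case $\gamma>0$.** Use (9) with $g=\dot u$; its first term is $\frac12\frac d{dt}\|\mathcal Lu\|_p^2$. Use (16) for $\Pi$, together with
$$\int_0^\infty e^{-t/T}\,\frac\beta2\,\frac d{dt}\|\dot u\|^2\,dt\ge-2\Lambda\beta_0-\int_0^\infty e^{-t/T}\|\dot u\|^2\,dt,$$
which follows from $\dot\beta\le2$. The left side of (17) is then at least $\mathsf A[F]-CR/(\tau_0Z)$, where
$$F=\beta\|\dot u\|_+^2+R\beta^2\|\nabla\dot u\|_p^2-2R\beta\|\dot u\|^2-\beta\int b\cdot\nabla\dot u\,dw .$$

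We bound $F$ at each fixed time. Let
$$g_\xi=\beta a_\xi(1+p_*R\beta\kappa_\xi),\qquad G=\sum_{\xi\ne0} g_\xi|\hat w(\xi)|^2 .$$
The first two terms of $F$ sum to at least $G$. For $0<|\xi|\le2R$ we have $\beta a_\xi\ge\gamma R$, and so $G\ge\gamma RS$.

Next, $2R\beta\kappa_\xi\le g_\xi/2$ for every $\xi\neq0$. For $|\xi|>2R$ this follows from $\kappa_\xi\le a_\xi/(4R^2)$. For $|\xi|\le2R$ it follows from $p_*\beta a_\xi\ge p_*\gamma R\ge4$. The third term of $F$ is therefore at least $-G/2$.

For the last term, Young's inequality gives
$$\beta\Big|\int b\cdot\nabla\dot u\,dw\Big|\le\frac G8+C\sum_l|\hat b(l)|\sum_{\xi\ne0}\frac{\beta\kappa_\xi}{1+p_*R\beta\kappa_\xi}|\hat w(\xi+l)|^2 .$$
Put $\chi_\xi=\min\{1,\beta a(|\xi|)\}$ and $\chi_0=1$. The fraction above is at most $C\chi_\xi/R$. Indeed, it is always at most $1/(p_*R)$, and $\chi_\xi=1$ for $|\xi|\le2R$. For $|\xi|>2R$ it is also at most $\beta\kappa_\xi\le\Lambda\beta a(|\xi|)/R^2$.

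The superlevel sets of $\chi$ are balls centered at the origin. Apply Lemma 3 to $q_t$ on each of them and integrate over the level. This gives
$$\sum_\xi\chi_\xi|\hat q(\xi+l)|^2\le C\sum_\xi\chi_\xi|\hat q(\xi)|^2 .$$
Now use $w+q=p+p\mathcal Lu$, $\hat w(0)=0$, and $\chi_\xi\le g_\xi$ for $\xi\ne0$. We obtain
$$\sum_\xi\chi_\xi|\hat w(\xi+l)|^2\le C(1+\|\mathcal Lu\|_p^2+G).$$
For $R\ge R_0$ it follows that $F\ge G/4-C(1+\|\mathcal Lu\|_p^2)/R$. This proves (17).

**Conclusion.** Add (6) and (17). For $R\ge R_0$,
$$c\,\mathsf A\big[\|\mathcal Lu\|_p^2+S\big]\le\mathsf A\Big[\int\mathcal L(f-h)\,dq+\theta\Pi\Big]+C\frac{\log R}R+\frac{CR}{\tau_0Z}.\tag{18}$$

By Jackson's theorem, a mean-zero $1$-Lipschitz function is uniformly within $C/R$ of a trigonometric polynomial with frequencies $|\xi|\le2R$. That polynomial has $L^2$ norm at most $C$. Since $p-q=w-p\mathcal Lu$,
$$W_1^2(q,p)\le C\big(R^{-2}+S+\|\mathcal Lu\|_p^2\big).$$
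Also $|\int\mathcal Lh\,dq|\le C\|h\|\le C(R^{-1}+R\|h\|^2)$.

Finally, let $y=D_qf$. By (7), $\langle f,y\rangle\ge\|y\|^2/\Lambda$. Since $\dot\delta=\tau_t(v-y)$,
$$\frac\Pi{\tau_t}=\langle f-h,v-y\rangle+\frac{\|v-y\|^2}{4\Lambda}\le C\big(\|h\|^2+\|v\|^2+\|f\|\|v\|\big).$$
In both cases $\theta_t\tau_t\le CR$. Inserting these three bounds in (18) gives (15). ∎

## D Proofs of Convergence

Normalize $\alpha=1$. Along a solution of (2), Lemma 1 gives
$$v=0,\qquad\dot h+D_ph=-\dot\beta\,\dot u,\qquad h_0=f_0-\beta_0\delta_0 .\tag{19}$$
Integrating (4) by parts and using $\mathrm{KL}\ge0$ gives
$$\mathsf A\Big[\int\mathcal Lf\,dq\Big]\le\frac{\mathrm{KL}(q_0|p)}Z .\tag{20}$$

*Proof of Theorem 2.* Here $Z=\tau T$ and $h_t=e^{-tD_p}h_0$. Also $T^{-1}\int_0^Tg\,dt\le e\,\mathsf A[g]$ for $g\ge0$.

If $f_0=0$, Lemma 2 gives $\mathsf A[\|h\|^2]\le C\tau^{-2}T^{-4/(d+4)}$. The stated bound follows from (15) and (20). For general $f_0$, Lemma 2 gives $h_t\to0$, so $\mathsf A[\|h\|^2]\to0$ as $T\to\infty$. ∎

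*Proof of Theorem 1.* Fix $R\ge R_0$. All $\kappa_\xi$ are positive, so $\bar\tau(R)>0$. Choose $t_1$ such that $\tau_t\le\bar\tau(R)$ and $\dot\beta_t\le2$ for $t\ge t_1$. The relative entropy at time $t_1$ is finite by (4). Take $t_1$ as the new origin of time. Proposition 3 applies with $t_*=1+t_1$, and (19) and (20) hold for the shifted solution.

We show that $h_t\to0$. By (19),
$$h_t=e^{-tD_p}h_0-\int_0^t\dot\beta_s\,e^{-(t-s)D_p}\dot u_s\,ds .$$
The first term tends to zero by Lemma 2. The second vanishes if $\gamma=0$. Otherwise, write
$$\dot u_s=\delta_s-\int_0^sD_pe^{-rD_p}\delta_{s-r}\,dr,\qquad\|D_pe^{-rD_p}\|\le\min\{\Lambda,1/r\}.$$
Functions of $D_p$ commute, so Lemma 2 gives
$$\|e^{-(t-s)D_p}\dot u_s\|\le C(1+t-s)^{-2/(d+4)}\log(2+s).$$
Since $\dot\beta_s=O((1+s)^{\rho-1})$, the second term is $O(t^{\rho-2/(d+4)}\log t)$. It tends to zero.

Now let $T\to\infty$. We have $Z\to\infty$, and hence $\mathsf A[\|h\|^2]\to0$. By (15) and (20),
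$$\limsup_{T\to\infty}\mathsf A[W_1^2(q,p)]\le C\frac{\log R}R .$$
Moreover,
$$\frac1T\int_0^TW_1^2(q_t,p)\,dt\le\frac{eZ}{T\tau_T}\,\mathsf A[W_1^2(q,p)],\qquad\frac Z{T\tau_T}\to\Gamma(1-\rho).$$
The upper limit of the time average is thus at most $C\,\Gamma(1-\rho)\log R/R$. A finite shift of time does not change this upper limit. Let $R\to\infty$. ∎

## E Proof of Theorem 3

For every $\gamma\ge0$ we have $\tau\le Ca(2R)/R\le C/R$. Also $m\,a(2R)\le\Lambda$, so $m\le C/\tau$. For $R\ge R_0$,
$$D_p\succeq p_*a(2R)I\succeq2\tau I,\qquad\eta(1+\gamma)\Lambda\le\tfrac12 .$$

**The data.** The differences $\mu(p_N)-\mu(p)$ and $D_{p_N}-D_p$ are means of $N$ independent centered terms. These terms are bounded by $C$ in $\mathcal H$ and in Hilbert–Schmidt norm respectively. By Chebyshev's inequality, both differences have norm at most $\tau^4$, outside an event of probability at most $C/(N\tau^8)\le C/R$.

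Since $W_1$ is bounded, that event contributes at most $C/R$. From now on we condition on data outside it, and let the algorithm run indefinitely.

**The errors in Proposition 3.** We have $D_{p_N}\succeq\tau I$, so $\|f_{j+1}\|\le(1-\eta\tau)\|f_j\|+C\eta$. Therefore
$$\|f_j\|\le C/\tau,\qquad\|f_{j+1}-f_j\|\le C\eta/\tau,\qquad|x^i_{j+1}-x^i_j|\le C\eta .$$
Interpolate the critic and the particle positions linearly on each interval $[j\eta,(j+1)\eta]$. Write $f(t)$ and $\nu(t)$ for the resulting critic and empirical measure. We apply Proposition 3 to this path, with $\rho=0$ and $T=J\eta$.

By the Lipschitz bounds of Appendix A, the accuracy of the data, and $\eta\le\tau^4$,
$$\|v\|\le C\tau^3,\qquad\|\dot f-\delta+(D_p+\gamma D_{\nu(t)})f\|\le C\tau^3 .$$
Since $\beta\dot\delta=\gamma(v-D_{\nu(t)}f)$, we get $\|\dot h+D_ph\|\le C\tau^3$. With $\|h_0\|\le C/\tau$, this gives $\|h_t\|\le C\tau^{-1}e^{-\tau t}+C\tau^2$. Using $R\tau^2\le C/R$, inequality (15) becomes
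$$c\,\mathsf A[W_1^2(\nu,p)]\le\mathsf A\Big[\int\mathcal Lf\,d\nu\Big]+C\frac{\log R}R+\frac{CR}{\tau^3T}.\tag{21}$$

**The joint entropy.** Let $\mathcal K_j$ be the relative entropy of the law of $(x^1_j,\dots,x^M_j,f_j)$ with respect to $p^{\otimes M}\otimes\mathrm{Leb}_{\mathbb R^m}$. Let $B_r$ be the ball of radius $r$ in $\mathbb R^m$. Then
$$\mathcal K_0=M\,\mathrm{KL}(q_0|p)-\log|B_1|,\qquad\mathcal K_j\ge-\log|B_{C/\tau}| .$$
The lower bound is Jensen's inequality.

Each half of an iteration is a smooth injective map on the relevant set. It changes the entropy by minus the expected logarithm of its Jacobian relative to the reference measure.

- For fixed particles, the critic update is affine and invertible. Its log-Jacobian is at least $-2\eta\operatorname{tr}(D_{p_N}+\gamma D_{\nu_j})\ge-C\eta$.
- For a fixed critic with $\|f\|\le C/\tau$, the map $x\mapsto x+\eta\tau\nabla f(x)$ is a diffeomorphism. Its log-Jacobian relative to $p$ is $\eta\tau\mathcal Lf(x)+O(\eta^2)$.

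Summing over the first $j$ iterations and dividing by $M$,
$$\eta\tau\sum_{i<j}\mathbb E\int\mathcal Lf_{i+1}\,d\nu_i\le\mathrm{KL}(q_0|p)+\frac mM\log\frac C\tau+Cj\eta\Big(\frac1M+\eta\Big).$$
The middle term is at most $C$.

The function $\mathcal Lf_j$ has Lipschitz constant at most $CR/\tau$. Passing to the interpolated path therefore changes the integrand by at most $CR\eta/\tau$. Using $M\ge\tau^{-2}$, we get, for all $t$,
$$\mathbb E\int_0^t\int\mathcal Lf(s)\,d\nu(s)\,ds\le\frac{\mathrm{KL}(q_0|p)+C}\tau+\frac{Ct}R .$$
Integrating against $T^{-2}e^{-t/T}dt$ gives
$$\mathbb E\,\mathsf A\Big[\int\mathcal Lf\,d\nu\Big]\le\frac{\mathrm{KL}(q_0|p)+C}{\tau T}+\frac CR .$$
Insert this in (21). To conclude, use $T^{-1}\int_0^Tg\,dt\le e\,\mathsf A[g]$ for $g\ge0$, and $W_1(\nu(t),\nu_j)\le C\eta$ on the $j$-th interval. ∎

## F Proof of Proposition 2

**The trap.** Let $q^*$ be uniform on $\{0,\pm3\pi/4\}$. Then $\hat q^*(1)=(1-\sqrt2)/3>-1/2$ and $\hat q^*(3)=(1+\sqrt2)/3<1$. Choose $p$ even, smooth, positive, and so concentrated near $\pm2\pi/3$ that
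$$\hat p(1)<\hat q^*(1),\qquad\hat p(3)>\hat q^*(3).$$

Start from a Gaussian kernel and replace $\kappa_{\pm1}$ and $\kappa_{\pm3}$ by other positive numbers. This preserves (K), with a larger $\Lambda$. By the signs above, for any large $A$ we can arrange that $\delta^*=\mu(p)-\mu(q^*)$ equals
$$\delta^*(x)=A(\cos3x-3\cos x)+\varphi(x)+\sqrt2\,\varphi'(3\pi/4)\cos x .$$
Here $\varphi$ is the fixed even function contributed by the other frequencies.

The derivative of $\delta^*$ vanishes at the three atoms. The second derivative of $\cos3x-3\cos x$ is $-6$ at $0$ and $-6\sqrt2$ at $\pm3\pi/4$. So for large $A$ there are $c_0>0$ and $r\in(0,1/10)$ such that $(\delta^*)''\le-c_0$ within distance $r$ of each atom. In particular $D_{q^*}\delta^*=0$, and $(q^*,t\delta^*)$ solves (2) with $\alpha=0$.

**Stability.** Let $q_0$ be smooth, with mass $1/3$ on a short interval around each atom. For $x\in\operatorname{supp}q_0$, let $x^*$ be the nearby atom. Put
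$$y_t=X_t(x)-x^*,\qquad\zeta=\delta-\delta^*,\qquad h=f-t\delta^*,\qquad g=h-\beta\zeta .$$
By (3), $\dot g=(1-\dot\beta)\zeta$. Choose $t_1\ge1$ such that $\dot\beta\le1/2$ for $t\ge t_1$. On that range $\tau_t/(1-\dot\beta_t)$ is nonincreasing. Define
$$V=\frac12\int y^2dq_0+\frac{\tau_t}{2(1-\dot\beta_t)}\|g\|^2 .$$

We have $\langle g,\zeta\rangle\le\langle h,\zeta\rangle=\int(h(x^*)-h(X_t))\,dq_0$. As long as $|y|\le r$, Taylor's formula gives
$$\dot V\le\tau_t\int\big[-c_0t\,y^2+y\,h'(X_t)+h(x^*)-h(X_t)\big]dq_0\le\tau_t\big(-c_0t+\tfrac12\|h''\|_\infty\big)\int y^2dq_0 .$$
Also $\|\zeta\|\le C\sqrt V$ and $\|g\|\le\sqrt{2V/\tau_t}$. Hence $\|h\|_{C^2}\le C_1t\sqrt V$ for $t\ge t_1$, with $C_1$ independent of $t$ and $q_0$.

Suppose that $|y|\le r$ and $C_1\sqrt V\le c_0r/2$. Then $\dot V\le0$, and the velocity $\tau_t(t\delta^*+h)'$ points strictly inward wherever $|y|=r$. If both inequalities hold strictly at time $t_1$, they therefore hold for all later times.

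By continuous dependence on the initial positions, both hold strictly at $t_1$, and $|y|<r$ on $[0,t_1]$, once the three intervals are short enough. Thus $q_t$ always stays within distance $r$ of the three atoms. Since $p$ is positive, $W_1(q_t,p)\ge c_*$ for some $c_*>0$ that depends only on $p$. ∎
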